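# A One-Nat Threshold for Approximation by Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of product distributions, also called latent class or naive Bayes models, represent every distribution of $n$ variables with $q$ states once they have $q^{n-1}$ components. For fewer components, upper bounds on their worst-case Kullback–Leibler error have been known for over a decade, without matching lower bounds. We determine how many components are needed to reach any fixed error $\varepsilon$, and find a threshold at exactly one nat. For every fixed $q$, the answer is $\Theta(q^n)$ when $\varepsilon<1$ and $\Theta(q^n/n)$ when $\varepsilon\ge1$. When $q$ is a prime power, we also obtain the exact leading constant for every $\varepsilon\ge1$. In particular, approximating all distributions of $n$ bits within one nat takes $(1+o(1))2^n/n$ components. For an arbitrary number $k\ge2$ of components, we determine the worst-case error up to an additive term that grows like $\log\log\log k$.

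## 1. Introduction

A mixture of product distributions describes discrete variables that are independent given a hidden class (Lazarsfeld & Henry, 1968). It is used for density estimation (Lowd & Domingos, 2005) and for the low-rank factorization of probability tensors (Dunson & Xing, 2009). Its identifiability and learnability have been studied in depth for data drawn from the model (Allman et al., 2009; Feldman et al., 2008). Much less is known about how far an arbitrary distribution can lie from it.

The usual measure of this distance is the maximal Kullback–Leibler (KL) divergence from the model. First, Ay & Knauf (2006) showed that it equals $(n-1)\log q$ for one component. Next, Montúfar (2013) identified $q^{n-1}$ as the number of components at which it vanishes, and Montúfar & Morton (2015) used modes to bound the size of exact representations. For intermediate $k$, Montúfar, Rauh & Ay (2011; 2013) used components with disjoint supports to bound the divergence by $\log(q^n/k)+O_q(1)$. For binary variables and $k\le 2^{n-1}$, their bound is
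$$\Big(n-\lfloor\log_2k\rfloor-\frac{k}{2^{\lfloor\log_2k\rfloor}}\Big)\log 2. \tag{1}$$

Lower bounds are known for exponential families, where dimension $p$ forces a divergence of at least $\log(q^n/(p+1))$ (Rauh, 2013). Montúfar et al. (2013, Section 4) noted the absence of such bounds for models with hidden variables. For this reason, they left open how these models compare with exponential families having the same number of parameters. We resolve both issues for mixtures of products at every fixed error level, and nearly determine the divergence for every $k$.

**Problem Setup.** Fix $q\ge2$ and let $\mathcal X=\{0,\dots,q-1\}$. A product distribution on $\mathcal X^n$ has the form $Q(x)=\prod_iQ_i(x_i)$, where zero probabilities are allowed. Let $\mathcal M_{n,k}$ be the set of mixtures of at most $k$ product distributions. We write
$$N=q^n,\qquad \Delta=n(q-1),\qquad R_{n,k}=\frac{N}{\Delta k}.$$
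A component has $\Delta$ parameters, so $R_{n,k}$ is roughly the number of states per parameter.

**Maximal Divergence.** The worst-case error, and the number of components needed for error $\varepsilon$, are
$$D_{n,k}=\sup_P\inf_{Q\in\mathcal M_{n,k}}\mathrm{KL}(P\|Q),\qquad k_n(\varepsilon)=\min\{k:D_{n,k}\le\varepsilon\},$$
where $P$ ranges over all distributions on $\mathcal X^n$.

**Main Challenges.** Counting parameters suggests that about $N/\Delta$ components should give a small error. The bound (1) uses about $n$ times as many. Each order is correct on one side of the threshold, which parameter counting cannot detect. The natural hard target, parity, does not locate the threshold either, since it is only $\log2$ away from the uniform distribution. We need targets whose interaction with every product distribution can be controlled with the exact constant. This includes product distributions whose coordinates are biased at many different scales.

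**Table 1.** The number $k_n(\varepsilon)$ for fixed $q$ and $\varepsilon$. The orders hold for every $q$, and the leading constants hold for prime powers. The function $\Psi_q$ is given in Definition 2.3.

| Error in nats | Previous bound | This paper |
|---|---|---|
| $0<\varepsilon<1$ | $O(N)$ | $\Theta(N)$ |
| $\varepsilon=1$ | $O(N)$ | $(1+o(1))\,N/\Delta$ |
| $\varepsilon>1$ | $O(N)$ | $(1+o(1))\,N/\big(\Delta\,\Psi_q^{-1}(\varepsilon-1)\big)$ |

**Contribution.** Our results are of two kinds.

**1. Bounded Error.** There are two regimes, summarized in Table 1.

**(i) Regime 1:** Any fixed error below one nat requires a constant fraction of $N$ components (Theorem 3.1).

**(ii) Regime 2:** An error of one nat is reached with $O(N/n)$ components. If $q$ is a prime power, $k=o(N)$ and $R_{n,k}\to R<\infty$, then $D_{n,k}\to1+\Psi_q(R)$ (Theorem 3.3). The function $\Psi_q$ is defined by a finite minimization and is within $0.06$ of $\log_+R$.

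**2. Arbitrary Number of Components.** For all $k\ge2$, the error is $\log_+R_{n,k}$ up to a triple logarithm of $k$ (Theorem 4.1). This improves the earlier upper bound by $\log n-O_q(1)$ throughout $2\le k\le N/n$.

**Practical Implications.** The results have two consequences for model choice.

**1. Model size:** Adding components has a long plateau. From order $N/n$ up to any $o(N)$, the worst-case error stays at $1-o(1)$.

**2. Parameter efficiency:** A partition exponential family with the same $k(\Delta+1)-1$ parameters has error at most $\log\lceil R_{n,k}\rceil$ (Rauh, 2013, Lemma 16). When $R_{n,k}\to R\in[1,\infty)$, the mixture is worse by at least $1-\log 2-o(1)$.

**Outline.** Section 2 gives the basic construction and defines $\Psi_q$. Section 3 treats bounded errors, Section 4 treats arbitrary $k$, and Section 5 discusses what remains open. Complete proofs are in the appendices.

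**Notations.** Logarithms are natural unless a base is shown. We put $y_+=\max(y,0)$ and $\log_+y=(\log y)_+$. We write $H$ for entropy, $h$ for binary entropy, and $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The uniform distribution on $T$ is $U_T$. The *sphere* about $z$ consists of the $\Delta$ points at Hamming distance one from $z$, and the *ball* also contains $z$. Asymptotic notation refers to $n\to\infty$ with $q$ and all tolerances fixed.

## 2. Preliminaries

Let $K_q(n)$ be the least number of balls that cover $\mathcal X^n$. Our upper bounds rest on the fact that one component can serve an entire ball at a cost of one nat.

**Proposition 2.1 (Domination).**

(i) *If $P$ is supported on a ball, then some product distribution $Q$ satisfies $Q\ge P/e$ pointwise.*

(ii) *For every $P$ on $\mathcal X^n$ and $1\le m\le n$, some $Q\in\mathcal M_{n,K_q(m)}$ satisfies $Q\ge P/(e\,q^{n-m})$ pointwise.*

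The proof is in Appendix C.1. Covering the cube by spheres is a classical device in circuit synthesis, due to Lupanov. Montúfar & Rauh (2017) used related star-shaped coverings for restricted Boltzmann machines. We need the following known bounds on $K_q(n)$.

**Proposition 2.2 (Covering Codes).**

(i) *For all $q\ge2$ and $n\ge1$, we have $K_q(n)\le2q^n/n$.*

(ii) (Kabatyanskii & Panchenko, 1988) *If $q$ is a fixed prime power, then $K_q(n)=(1+o(1))N/\Delta$.*

Appendix C.2 recalls the proof of (i).

**Tiling Cost.** With fewer than $N/\Delta$ components, a component has to serve several balls. The extra cost is that of describing their centers by a product distribution. For $T\subseteq\mathcal X^d$, let $\widehat Q_T$ be the product of the marginals of $U_T$. By Gibbs' inequality in each coordinate, every product distribution $Q$ satisfies
$$-\frac1{|T|}\sum_{z\in T}\log Q(z)\ \ge\ H(\widehat Q_T),\quad\text{with equality for }Q=\widehat Q_T. \tag{2}$$

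**Definition 2.3 (Limit Curve).** Let $c_q(j)$ be the minimum of $H(\widehat Q_T)$ over all $d$ and all $T\subseteq\mathcal X^d$ with $|T|=j$. Put $\Psi_q(R)=0$ for $0\le R\le1$. For an integer $r\ge0$ and $2^r\le R\le2^{r+1}$, put
$$\Psi_q(R)=\min\Big\{\theta c_q(j_1)+(1-\theta)c_q(j_2):\ \frac{\theta}{j_1}+\frac{1-\theta}{j_2}=\frac1R\Big\},$$
where $\theta\in[0,1]$ and $j_1,j_2$ are integers in $[2^r,2^{r+1}]$.

Any $j$ points are separated by at most $j-1$ coordinates, and deleting the other coordinates cannot increase $H(\widehat Q_T)$. Hence $c_q(j)$ is a finite minimum. For example, $\Psi_2(R)$ equals $(2-2/R)\log2$ on $[1,2]$ and $(3-4/R)\log2$ on $[2,4]$.

**Proposition 2.4 (Shape of the Curve).** *For $R\ge1$, we have $\log R\le\Psi_q(R)\le\log R+0.06$, and the first inequality is an equality at powers of two. The function $y\mapsto\Psi_q(1/y)$ is continuous, convex and strictly decreasing on $(0,1]$. Moreover, $\Psi_q(j)\le c_q(j)$ for all integers $j\ge1$.*

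The proof is in Appendix C.3.

## 3. Approximation with Bounded Error

Propositions 2.1 and 2.2 give $k_n(1)\le2N/n$. We now study the two sides of this error level:

- **Regime 1:** $\varepsilon<1$;
- **Regime 2:** $\varepsilon\ge1$.

### 3.1 Regime 1: Errors Below One Nat

Any fixed improvement on one nat multiplies the required number of components by a factor of order $n$.

**Theorem 3.1 (One-Nat Barrier).** *For every $\varepsilon<1$ and $\tau<1-1/e$, there is $c=c(q,\varepsilon,\tau)>0$ with the following property. For every $n$, some distribution $P$ on $\mathcal X^n$ satisfies*
$$\mathrm{KL}(P\|Q)>\varepsilon\quad\text{and}\quad\mathrm{TV}(P,Q)>\tau$$
*for all $Q\in\mathcal M_{n,k}$ with $k\le cN$.*

The proof is in Appendix A.1. The target is explicit: it is uniform on a residue class of $\sum_ix_i$ modulo a large fixed prime.

### 3.2 Regime 2: Errors of One Nat and Above

Here the hard target is uniform on a sparse random set. On this set, every product distribution essentially behaves like the construction of Proposition 2.1, shared among several centers.

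**Proposition 3.2 (Structure on a Sparse Set).** *Fix $\delta\in(0,1/10)$ and let $M=(\log n)^3$. For large $n$, there is $S\subseteq\mathcal X^n$ with $|S|=(1+o(1))MN/\Delta$ such that every product distribution $Q$ admits a partition $S=A\cup B\cup E$ with the following properties.*

(i) *$|B|\le2\delta M$ and $Q(E)\le5\sqrt\delta$.*

(ii) *There are a product distribution $\mu$, weights $a(x)\ge0$ with $\sum_{x\in A}a(x)\le1$, and a map $z:A\to\mathcal X^n$ taking each value at most $(1+\delta)M$ times, such that*
$$Q(x)\le\frac{1+\delta}{e}\,a(x)\,\mu(z(x))\qquad\text{for all }x\in A.$$

The proof is in Appendix A.2. This description gives the exact limit of the error.

**Theorem 3.3 (Exact Limit).** *Let $k=k(n)$ satisfy $k=o(N)$ and $R_{n,k}\to R\in[0,\infty)$. Then*
$$\liminf_{n\to\infty}D_{n,k}\ge1+\Psi_q(R).$$
*If $q$ is a prime power, then $D_{n,k}\to1+\Psi_q(R)$.*

The proof is in Appendix A.3. Combining the two regimes gives the threshold.

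**Corollary 3.4 (Number of Components).**

(i) *For every $q$, we have $k_n(\varepsilon)=\Theta(N)$ if $0\le\varepsilon<1$, and $k_n(\varepsilon)=\Theta(N/n)$ if $\varepsilon\ge1$.*

(ii) *Let $q$ be a prime power and $\varepsilon\ge1$, and let $R_\varepsilon\ge1$ solve $\Psi_q(R_\varepsilon)=\varepsilon-1$. Then*
$$k_n(\varepsilon)=(1+o(1))\frac{N}{\Delta R_\varepsilon}.$$

(iii) *For worst-case total variation error $\tau\in[0,1)$, the number of components needed is $\Theta(N)$ if $\tau<1-1/e$, and $\Theta(N/n)$ otherwise.*

The proof is in Appendix A.4. By Proposition 2.4, the constant $1/R_\varepsilon$ lies between $e^{1-\varepsilon}$ and $1.07\,e^{1-\varepsilon}$.

### 3.3 Proof Sketches

#### 3.3.1 Proof Sketch of Theorem 3.1

View a sample from a product distribution as its mode with some coordinates changed. If many changes are expected, the coordinate sum is spread over many residues. Otherwise, outside a bounded number of points, the sample contains a rare change. The rare changes form an approximately compound Poisson sum, which hits a prescribed value after at least one jump with probability at most $1/e$. Hence a mixture of $o(N)$ components gives most of the target's support a total mass of at most about $1/e$.

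#### 3.3.2 Proof Sketch of Theorem 3.3

**Upper bound.** We tile a bounded number of coordinates by the optimal sets in Definition 2.3, and cover the remaining coordinates by balls. The tiles cost $\Psi_q(R)$ and the balls cost one nat.

**Lower bound.** We first show that $m$ points of $S$ can all be likely under one product distribution only if they vary in nearly $m$ coordinates. Most of these points must then have a rare change of their own. Undoing that change gives the center $z(x)$ and the factor $1/e$. A center serves only about $M$ points, so a component must serve $R$ centers on average. By (2), this costs a further $\Psi_q(R)$.

## 4. Approximation with an Arbitrary Number of Components

When $R_{n,k}$ is unbounded, the number of states per parameter still governs the error.

**Theorem 4.1 (Bounds for All Sizes).** *For all $q\ge2$, $n\ge4$ and $k\ge2$,*
$$\log R_{n,k}-\log\log\big(2\log(ek)\big)-4\ \le\ D_{n,k}\ \le\ \log_+R_{n,k}+2\log q+3.$$

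The proof is in Appendix B. For fixed $k\ge2$, the theorem gives $D_{n,k}=n\log q-\log n+O(1)$. Since $D_{n,1}=(n-1)\log q$, the second component alone reduces the worst-case error by $\log n-O(1)$. The bound (1) credits it with only $\log2$.

## 5. Discussion

We have determined the order of the number of product components needed for every fixed error, with the exact constant from one nat upward for prime-power alphabets. The threshold is the same for all alphabets because it comes from $\max_{\lambda>0}\lambda e^{-\lambda}=1/e$.

**Technical novelty.** Two features distinguish the argument from earlier work.

**(1) Overlapping components:** The constructions behind (1) confine each component to its own subcube. Ours allows a component to place a constant fraction of its mass outside the ball it serves. In exchange, all $\Delta$ of its parameters are used to fit the target.

**(2) Sharp lower bounds:** Arguments based on modes or supports concern exact representation, and likelihood counting loses additive terms. Proposition 3.2 describes all product distributions on one target precisely enough to match the construction.

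**Limitation and future directions.** For $\varepsilon<1$, we obtain the order of $k_n(\varepsilon)$ but not its leading constant. For alphabets that are not prime powers, the limit in Theorem 3.3 would follow from the analogue of Proposition 2.2(ii). We also do not know whether the triple logarithm in Theorem 4.1 is necessary. Finally, all results concern worst-case targets, and structured distributions can need far fewer components.

---

# Supplementary Material

Appendix A proves the results for bounded error, Appendix B proves Theorem 4.1, and Appendix C proves the preliminary propositions.

## A. Proofs for Approximation with Bounded Error

### A.1 Proof of Theorem 3.1

Fix $\delta\in(0,1/4)$. Put $\Lambda_0=16q^2$ and choose a prime $L\ge2q\Lambda_0/\delta$. Let $S$ be the largest of the $L$ sets $\{x:\sum_ix_i\equiv a\pmod L\}$, so that $|S|\ge N/L$.

We claim that every product distribution $Q$ has a set $Z_Q$ of at most $C_0=q^{\Lambda_0^2/\delta}$ points such that
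$$Q(S\setminus Z_Q)\le1/e+2\delta. \tag{3}$$
Let $x^*$ be a mode of $Q$ and let $X\sim Q$. Put $Y_i=X_i-x_i^*$, $p_i=\mathbb P(Y_i\ne0)$ and $\Lambda=\sum_ip_i$. Note that $\mathbb P(Y_i=0)\ge1/q$.

**Step 1: The case $\Lambda>\Lambda_0$.** We use a standard Fourier bound. Some integer $v$ with $0<|v|<q$ has $\sum_i\mathbb P(Y_i=v)\ge\Lambda/(2q)$. For real $\omega$,
$$|\mathbb Ee^{\mathrm i\omega Y_i}|^2\le1-2\,\mathbb P(Y_i=0)\,\mathbb P(Y_i=v)(1-\cos\omega v).$$
Therefore
$$\prod_i|\mathbb Ee^{\mathrm i\omega Y_i}|\le\exp\Big(-\frac{\Lambda(1-\cos\omega v)}{2q^2}\Big)\le e^{-8(1-\cos\omega v)}.$$
Multiplication by $v$ permutes the residues modulo $L$, and $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$. Fourier inversion gives
$$Q(S)\le\frac1L\sum_{|j|<L/2}e^{-64j^2/L^2}\le\frac1L+\frac{\sqrt\pi}8<\frac1e.$$
Thus (3) holds with $Z_Q=\emptyset$.

**Step 2: The case $\Lambda\le\Lambda_0$.** Call coordinate $i$ *light* if $p_i\le\delta/\Lambda_0$. At most $\Lambda_0^2/\delta$ coordinates are not light. Let $Z_Q$ consist of the points that agree with $x^*$ in all light coordinates, so $|Z_Q|\le C_0$.

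Let $J$ count the light coordinates with $Y_i\ne0$, and let $W$ be the sum of $Y_i$ over the light coordinates. Given the other coordinates, the event $X\in S\setminus Z_Q$ says that $J\ge1$ and $W\equiv w\pmod L$, for a fixed integer $w$ with $|w|<L/2$. Markov's inequality gives $\mathbb P(|W|>L/2)\le2q\Lambda_0/L\le\delta$. It therefore suffices to show that
$$\mathbb P(J\ge1,\ W=w)\le1/e+\delta\qquad\text{for every integer }w. \tag{4}$$
This is a Poisson-type anti-concentration bound of the kind studied by Fox et al. (2021). We prove it directly.

Coordinate $i$ contributes a $\mathrm{Bernoulli}(p_i)$ number of jumps, with the law of $Y_i$ given $Y_i\ne0$. Replace this by a $\mathrm{Poisson}(p_i)$ number of independent such jumps. The two counts can be coupled to differ with probability at most $p_i^2$ (Le Cam, 1960). The probability in (4) thus changes by at most $\sum_{i\text{ light}}p_i^2\le\delta$.

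In the Poisson model, $W=W_+-W_-$, where $W_+$ and $W_-$ collect the positive and negative jumps. They are independent compound Poisson sums of positive integers. Write $W_+=\xi_1+\dots+\xi_{J_+}$, with $J_+$ Poisson and the $\xi_j$ i.i.d. For $v\ge1$, the events $\{\xi_1+\dots+\xi_j=v\}$ are disjoint as $j$ varies. Hence
$$\mathbb P(W_+=v)\le\max_{j\ge1}\mathbb P(J_+=j)\le\max_{j\ge1}\frac{j^je^{-j}}{j!}=\frac1e.$$
If $w\ge0$, the event in (4) implies $W_+=w+W_-\ge1$. Conditioning on $W_-$ bounds its probability by $1/e$. The case $w<0$ is symmetric. This proves (4), and hence (3).

**Step 3: Mixtures.** Let $P=U_S$, and let $Q\in\mathcal M_{n,k}$ with $k\le\delta N/(LC_0)$. Remove the exceptional sets of all components from $S$, and call the result $S'$. Then $P(S')\ge1-\delta$ and $Q(S')\le1/e+2\delta$. It follows that $\mathrm{TV}(P,Q)\ge1-1/e-3\delta$. By the data processing inequality,
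$$\mathrm{KL}(P\|Q)\ge(1-\delta)\log\frac1{1/e+2\delta}-h(\delta).$$
For small enough $\delta$, these bounds exceed $\tau$ and $\varepsilon$, respectively. $\square$

### A.2 Proof of Proposition 3.2

Put $\rho=M/\Delta$, $\eta=\delta^2$ and $m_0=\lceil9/\eta\rceil$. For $T\subseteq\mathcal X^n$, let $u(T)$ be the number of coordinates that are not constant on $T$. Call a set $T$ of size $m\ge m_0$ *bad* if $u(T)<(1-\eta)m$ and some product distribution gives each of its points probability at least
$$t_m=\max\{n^{-4},\ n^{-\eta/2}/m\}.$$

**Step 1: Construction of $S$.** We find a set $S$ of size $(1+o(1))\rho N$ such that:

- **(a)** every sphere contains at most $(1+\delta)M$ points of $S$;
- **(b)** $S$ has no bad subset;
- **(c)** $|S\cap G|\le2\rho|G|+n^3$ for every set $G=\{x:Q(x)>t\}$, where $Q$ is a product distribution and $t>0$.

Let $S_0$ contain each point independently with probability $\rho$. Then $|S_0|=(1+o(1))\rho N$ with probability $1-o(1)$.

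For (a), Chernoff's bound shows that a given sphere is overfull with probability at most $e^{-\delta^2M/3}$. The expected number of points lying in overfull spheres is at most $N\Delta e^{-\delta^2M/3}=o(\rho N)$.

For (b), let $T$ be bad of size $m$. By (2),
$$\prod_{x\in T}\widehat Q_T(x)\ge t_m^m. \tag{5}$$
Let $x^*$ be a mode of $\widehat Q_T$. In each coordinate $i$, every symbol other than $x_i^*$ has probability at most $1/2$. By (5), the Hamming distances from the points of $T$ to $x^*$ therefore sum to at most $wm$, where $w=\lceil4\log_2n\rceil$. The distribution $\widehat Q_T$ is determined by three pieces of data:

- the point $x^*$, with $N$ choices;
- the set of nonconstant coordinates, with at most $(n+1)^{(1-\eta)m}$ choices;
- the counts of the other symbols in those coordinates. These are at most $qm$ nonnegative integers with sum at most $wm$, giving at most $\binom{wm+qm}{qm}\le(e(w+1))^{qm}$ choices.

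Fix $\widehat Q_T$. Each set satisfying (5) yields $m!$ sequences that have probability at least $t_m^m$ under $m$ independent draws from $\widehat Q_T$. So there are at most $t_m^{-m}/m!\le(en^{\eta/2})^m$ such sets. The expected number of bad $m$-subsets of $S_0$ is thus at most
$$N\Big[(n+1)^{1-\eta}\,(e(w+1))^q\,e\,n^{\eta/2}\rho\Big]^m.$$
The bracket does not depend on $m$ and equals $n^{-\eta/2+o(1)}$. For large $n$, the expected number of points lying in bad subsets is therefore at most
$$N\sum_{m\ge m_0}m\,n^{-\eta m/3}=O(Nn^{-3})=o(\rho N).$$

For (c), encode each symbol by its indicator vector. Taking logarithms, with a sufficiently negative number in place of $\log0$, shows that each $G$ is cut out by an affine halfspace in $\mathbb R^{nq}$. By Sauer's lemma, there are at most $(N+1)^{nq+1}=e^{O(n^2)}$ such sets. Since $\mathbb Ee^{|S_0\cap G|}\le e^{2\rho|G|}$, a given $G$ violates (c) with probability at most $e^{-n^3}$. So $S_0$ satisfies (c) with probability $1-o(1)$.

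Now delete from $S_0$ all points in overfull spheres or bad subsets. By Markov's inequality, only $o(\rho N)$ points are deleted, with probability $1-o(1)$. This gives $S$.

**Step 2: One level set.** Fix a product distribution $Q$ with mode $x^*$. All bounds below are uniform in $Q$. Put
$$r_i(v)=\frac{Q_i(v)}{Q_i(x_i^*)}\le1,\qquad \sigma_i=\sum_{v\ne x_i^*}r_i(v).$$
Then $Q(x)=Q(x^*)\prod_ir_i(x_i)$ and $Q(x^*)=\prod_i(1+\sigma_i)^{-1}$.

For $t>0$, let $T_t=\{x\in S:Q(x)>t\}$. Fix $t\in[n^{-4},\delta/M]$, and take $n$ large enough that $\sqrt{\delta/M}\le\delta$. If $T_t$ is empty, put $A_t=\emptyset$, and (6)–(9) below hold trivially. Otherwise $Q(x^*)>t$.

Call coordinate $i$ *light* if $\sigma_i\le\sqrt t$. Since $\prod_i(1+\sigma_i)<1/t$, the number of other coordinates is at most
$$\frac{\log(1/t)}{\log(1+\sqrt t)}\le\frac{8\log n}{\sqrt t}.$$
A point of $T_t$ differs from $x^*$ in at most one light coordinate, because two such differences would give $Q(x)\le t$.

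For each light coordinate that is not constant on $T_t$, choose a point of $T_t$ that differs from $x^*$ there. The chosen points are distinct, so they form a set $A_t$ with
$$|A_t|\ge u(T_t)-8t^{-1/2}\log n. \tag{6}$$

For $x\in A_t$, let $i(x)$ be its light coordinate. Obtain $z(x)$ by resetting that coordinate to its value in $x^*$. The point $x$ lies on the sphere about $z(x)$, so by (a) the map $z$ takes each value at most $(1+\delta)M$ times.

Let $\mu$ be $Q$ conditioned on agreement with $x^*$ in all light coordinates. This is a product distribution. Put $\sigma=\sum_{i\text{ light}}\sigma_i$, which is positive if $A_t$ is nonempty, and put $a(x)=r_{i(x)}(x_{i(x)})/\sigma$. The coordinates $i(x)$ are distinct, so $\sum_{x\in A_t}a(x)\le1$. We have
$$Q(x)=a(x)\,\mu(z(x))\cdot\sigma\prod_{i\text{ light}}(1+\sigma_i)^{-1}.$$
For light $i$, we have $\log(1+\sigma_i)\ge\sigma_i/(1+\delta)$. The last factor is thus at most $\sigma e^{-\sigma/(1+\delta)}\le(1+\delta)/e$, and
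$$Q(x)\le\frac{1+\delta}e\,a(x)\,\mu(z(x))\qquad(x\in A_t). \tag{7}$$
By the Cauchy–Schwarz inequality,
$$|A_t|\sqrt t\le\sum_{x\in A_t}\sqrt{Q(x)}\le\sqrt{(1+\delta)^2M/e}\le\sqrt M. \tag{8}$$

By (b), the set $T_t$ is not bad. So $|T_t|<m_0$, or $|T_t|<n^{-\eta/2}/t$, or $u(T_t)\ge(1-\eta)|T_t|$. Using (6) in the last case, we get
$$|T_t\setminus A_t|\le m_0+\frac{n^{-\eta/2}}t+\eta|T_t|+\frac{8\log n}{\sqrt t}. \tag{9}$$
Since $m_0+\log n=o(\sqrt M)$ and $\eta<1/100$, inequalities (8) and (9) give, for large $n$,
$$|T_t|\le2\sqrt{M/t}+2n^{-\eta/2}/t\qquad(n^{-4}\le t\le\delta/M). \tag{10}$$

**Step 3: The partition.** Put $t_*=\delta/M$ and define
$$A=A_{t_*},\qquad B=T_{t_*}\setminus A,\qquad E=S\setminus T_{t_*}.$$
Part (ii) is (7). Since $|T_{t_*}|\le1/t_*=M/\delta$ and $\eta=\delta^2$, inequality (9) gives $|B|\le\delta M+o(M)\le2\delta M$.

Finally, $Q(E)\le\int_0^{t_*}|T_t|\,dt$. Below $n^{-4}$, we use (c) and the identity $\int_0^\infty|\{x:Q(x)>t\}|\,dt=1$. Above $n^{-4}$, we use (10). For large $n$, this gives
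$$Q(E)\le2\rho+n^{-1}+4\sqrt\delta+8n^{-\eta/2}\log n\le5\sqrt\delta.\qquad\square$$

### A.3 Proof of Theorem 3.3

#### A.3.1 Lower Bound

For $R\le1$, the bound follows from Theorem 3.1 because $k=o(N)$. Assume $R>1$.

**Step 1: A bound for one component.** By Proposition 2.4, the function $y\mapsto\Psi_q(1/y)$ has a supporting line $\lambda-Fy$ at $y=1/R$, with $\lambda,F\ge0$. Thus
$$\Psi_q(R)=\lambda-F/R,\qquad c_q(j)\ge\lambda-F/j\quad\text{for all }j\ge1.$$
Given a product distribution $\mu$, let $j$ be the number of points with $\mu(z)>e^{-\lambda}$. If $j\ge1$, applying (2) to these points gives
$$\sum_z\big(\lambda+\log\mu(z)\big)_+\le j\big(\lambda-c_q(j)\big)\le F. \tag{11}$$
If $j=0$, the left side is zero and is again at most $F$.

**Step 2: A pointwise bound for a mixture.** Take $S$ from Proposition 3.2 and put $s=|S|$, so that $kM/s\to1/R$. Let $Q=\sum_\ell\pi_\ell Q^{(\ell)}\in\mathcal M_{n,k}$. Apply the proposition to each $Q^{(\ell)}$, and index the resulting objects by $\ell$. Put $B=\bigcup_\ell B_\ell$. Then $b=|B|/s\le3\delta$ for large $n$.

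For $x\in S\setminus B$, define
$$w(x)=\max\Big(\{e^{-\lambda}\}\cup\{\mu_\ell(z_\ell(x)):x\in A_\ell\}\Big),$$
$$\beta(x)=(1+\delta)\sum_{\ell:\,x\in A_\ell}\pi_\ell a_\ell(x)+e^{1+\lambda}\sum_{\ell:\,x\in E_\ell}\pi_\ell Q^{(\ell)}(x).$$
Such a point lies in $A_\ell$ or $E_\ell$ for each $\ell$, so $Q(x)\le w(x)\beta(x)/e$. Moreover,
$$\sum_{x\in S\setminus B}\beta(x)\le\kappa:=1+\delta+5e^{1+\lambda}\sqrt\delta.$$
By (11) and the bound on the multiplicities of $z_\ell$,
$$\sum_{x\in S\setminus B}\big(\lambda+\log w(x)\big)\le\sum_\ell\sum_{x\in A_\ell}\big(\lambda+\log\mu_\ell(z_\ell(x))\big)_+\le(1+\delta)kMF.$$

**Step 3: Averaging.** Apply Jensen's inequality to $Q$ on $B$ and to $\beta$ on $S\setminus B$. This gives
$$\frac1s\sum_{x\in S}\log(sQ(x))\le b\log\frac1b+(1-b)\log\frac{\kappa}{1-b}-(1-b)(1+\lambda)+\frac{(1+\delta)kMF}{s}.$$
The left side is $-\mathrm{KL}(U_S\|Q)$. Since $Q$ was arbitrary,
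$$\liminf_{n\to\infty}D_{n,k}\ge(1-3\delta)(1+\lambda)-\frac{(1+\delta)F}{R}-\log\kappa-h(3\delta).$$
As $\delta\to0$, the right side tends to $1+\lambda-F/R=1+\Psi_q(R)$. $\square$

#### A.3.2 Upper Bound

Let $q$ be a prime power. Fix $R'>\max(R,1)$, and then fix $\delta>0$ with $(1/R'+\delta)R<1$.

**Step 1: A tiling.** Let $\theta,j_1,j_2$ attain $\Psi_q(R')$. Choose sets $T_1,T_2\subseteq\mathcal X^d$ attaining $c_q(j_1)$ and $c_q(j_2)$, adding constant coordinates so that they have the same dimension $d$.

For each $a\in\{1,2\}$, partition $(\mathcal X^d)^L$ as follows. If a point has a block in $T_a$, its tile is obtained by letting the first such block range over $T_a$ and fixing all other blocks. All points of that tile have their first such block in the same position, so the tiles are well defined. The remaining points are singleton tiles. They form a fraction at most $(1-q^{-d})^L$ of the space. Every tile $T$ has $H(\widehat Q_T)\le c_q(j_a)$.

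Add $L$ further coordinates. Use the first partition for $\lceil\theta q^L\rceil$ of their values, and the second partition for the others. Put $m=(d+1)L$, and let $T(y)$ be the tile containing $y\in\mathcal X^m$. For a large fixed $L$, there are at most $(1/R'+\delta)q^m$ tiles. By (2), the function
$$f(y)=-\log\widehat Q_{T(y)}(y)$$
also has average at most $\Psi_q(R')+\delta$ over $\mathcal X^m$.

**Step 2: The mixture.** Let $P$ be any distribution of $(y,x)\in\mathcal X^m\times\mathcal X^{n-m}$. Translation modulo $q$ preserves product distributions. By averaging over all translates of the tiling, we can choose one for which $\mathbb E_Pf(y)\le\Psi_q(R')+\delta$.

Partition $\mathcal X^{n-m}$ into the Voronoi cells of an optimal covering by balls, breaking ties arbitrarily. Each cell lies in a ball. For a tile $T$ and a cell $V$ with $P(T\times V)>0$, Proposition 2.1(i) gives a product distribution $Q_{T,V}$ such that
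$$Q_{T,V}(x)\ge\frac{P(T\times\{x\})}{e\,P(T\times V)}\qquad(x\in V).$$
The mixture $Q=\sum_{T,V}P(T\times V)\,\widehat Q_T\otimes Q_{T,V}$ satisfies $Q(y,x)\ge e^{-1-f(y)}P(y,x)$. Hence
$$\mathrm{KL}(P\|Q)\le1+\Psi_q(R')+\delta.$$
By Proposition 2.2(ii), its number of components is at most
$$(1/R'+\delta)\,q^mK_q(n-m)=(1/R'+\delta+o(1))N/\Delta.$$
This is at most $k$ for large $n$. Letting $\delta\to0$ and then $R'\downarrow\max(R,1)$ completes the proof. $\square$

### A.4 Proof of Corollary 3.4

**Parts (i) and (ii).** For $\varepsilon<1$, combine Theorem 3.1 with the trivial bound $k_n(\varepsilon)\le N$.

Let $\varepsilon\ge1$. Proposition 2.1(ii) gives $k_n(\varepsilon)\le K_q(n)\le2N/n$. For $R>R_\varepsilon$ and $k=\lfloor N/(\Delta R)\rfloor$, Theorem 3.3 gives $D_{n,k}>\varepsilon$ for large $n$. Hence $k_n(\varepsilon)\ge(1-o(1))N/(\Delta R_\varepsilon)$ for every $q$.

For prime powers and $\varepsilon=1$, the matching upper bound follows from Proposition 2.2(ii). For $\varepsilon>1$, apply Theorem 3.3 with $1\le R<R_\varepsilon$ and let $R\uparrow R_\varepsilon$.

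**Part (iii).** Theorem 3.1 covers $\tau<1-1/e$. Since $Q\ge P/e$ implies $\mathrm{TV}(P,Q)\le1-1/e$, at most $2N/n$ components suffice otherwise.

For the remaining lower bound, take $R>1$ and $k=\lfloor N/(\Delta R)\rfloor$, and use the notation of Appendix A.3.1. The function $y\mapsto\min(1/s,y)$ is subadditive and is at most both $y$ and $\sqrt{y/s}$. By (8),
$$\begin{aligned}
1-\mathrm{TV}(U_S,Q)&=\sum_{x\in S}\min\{1/s,Q(x)\}\\
&\le b+5\sqrt\delta+\sum_\ell\sqrt{\pi_\ell M/s}\\
&\le3\delta+5\sqrt\delta+R^{-1/2}+o(1).
\end{aligned}$$
This is below $1-\tau$ when $\delta$ is small and $R$ and $n$ are large. $\square$

## B. Proof for an Arbitrary Number of Components

Throughout this appendix, $R=R_{n,k}$.

### B.1 Upper Bound in Theorem 4.1

**Case 1: $k\le\sqrt N$.** Let $T$ consist of the $k-1$ most likely points under $P$, and put $a=P(T)>0$. If $a=1$, then $P\in\mathcal M_{n,k}$. Otherwise take
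$$Q=P\mathbf 1_T+(1-a)U_{\mathcal X^n}\in\mathcal M_{n,k}.$$
Put $\Gamma=N/(k-1)$ and $u=a/(1-a)$. We have $Q\ge P$ on $T$, and $P(x)\le a/(k-1)$ outside $T$. Therefore
$$\mathrm{KL}(P\|Q)\le\frac{\log(\Gamma u)}{1+u}.$$
Let $v=\frac12\log\Gamma$, which satisfies $0<v\le\log(\Gamma/v)$. Then
$$\log(\Gamma u)\le\log(\Gamma/v)+vu\le(1+u)\log(\Gamma/v).$$
Since $\sqrt N\le\Gamma\le2N/k$, we obtain
$$\mathrm{KL}(P\|Q)\le\log\frac{8N}{nk\log q}\le\log(12qR).$$

**Case 2: $k>\sqrt N$.** Let $m\le n$ be the largest positive integer with $2q^m/m\le k$. As $n\ge4$, this integer exists and $m\ge\lfloor n/2\rfloor$. Propositions 2.1(ii) and 2.2(i) give $D_{n,k}\le1+(n-m)\log q$. If $m=n$, this bound is $1$. Otherwise, maximality of $m$ gives
$$q^{n-m}<\frac{2qN}{(m+1)k}\le4q^2R.$$

In both cases, $D_{n,k}\le\log_+R+2\log q+3$. $\square$

### B.2 Lower Bound in Theorem 4.1

We use a fractional-moment version of the maximized likelihood sum of Shtarkov (1987). We also need the following theorem of Agrawal (2020). If $\widehat p$ is the empirical distribution of $t\ge1$ independent draws from a distribution $p$ on $q$ symbols, then
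$$\mathbb E\exp\big(\gamma t\,\mathrm{KL}(\widehat p\|p)\big)\le(1-\gamma)^{-(q-1)}\qquad(0\le\gamma<1). \tag{12}$$

Set
$$\gamma=1-\frac1{2\log(ek)}\ge0.7,\qquad g=\log\frac1{1-\gamma}\ge1.2,\qquad s=\lceil k\Delta g\rceil.$$
Then $k\le s\le1.5\,k\Delta g$. Draw $X^1,\dots,X^s$ independently and uniformly from $\mathcal X^n$, and let $P$ be their empirical distribution. Define
$$\mathcal L=\max_{Q\in\mathcal M_{n,k}}\prod_{a=1}^sNQ(X^a).$$
Since $H(P)\le\log s$, every outcome satisfies
$$D_{n,k}\ge\log(N/s)-s^{-1}\log\mathcal L. \tag{13}$$

Expand the product over assignments $\zeta\in\{1,\dots,k\}^s$ of draws to components, and maximize each term separately. This gives
$$\mathcal L\le\sum_\zeta\widehat\pi(\zeta)\prod_{\ell=1}^k\prod_{i=1}^n\exp\big(s_\ell\,\mathrm{KL}(\widehat p_{\ell i}\|U_{\mathcal X})\big).$$
Here $s_\ell$ counts the draws assigned to $\ell$, $\widehat p_{\ell i}$ is the empirical distribution of their $i$-th coordinates, and $\widehat\pi(\zeta)=\prod_\ell(s_\ell/s)^{s_\ell}$. Factors with $s_\ell=0$ are one.

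The assignments with given counts $(s_\ell)$ have total $\widehat\pi$-weight at most one. Hence $\sum_\zeta\widehat\pi(\zeta)\le\binom{s+k-1}{k-1}\le4^s$. By Hölder's inequality,
$$\sum_\zeta\widehat\pi(\zeta)^\gamma\le k^{(1-\gamma)s}4^{\gamma s}\le e^{s/2}4^{\gamma s}.$$
For fixed $\zeta$, the $kn$ exponential factors are independent. Subadditivity of $y\mapsto y^\gamma$ and (12) now give
$$\mathbb E\mathcal L^\gamma\le e^{s/2}4^{\gamma s}e^{k\Delta g}\le e^{3s/2}4^{\gamma s}.$$
Some outcome therefore has $s^{-1}\log\mathcal L\le\log4+1.5/0.7<3.55$. Substituting into (13), we get
$$D_{n,k}\ge\log R-\log g-\log1.5-3.55\ge\log R-\log g-4.\qquad\square$$

## C. Proofs for the Preliminaries

### C.1 Proof of Proposition 2.1

**Part (i).** Let $z$ be the center of the ball. For $v\ne z_i$, let $a_{iv}$ be the $P$-probability of the point obtained by changing $z_i$ to $v$, and put $a_i=\sum_{v\ne z_i}a_{iv}$. Define
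$$Q_i(z_i)=\frac1{1+a_i},\qquad Q_i(v)=\frac{a_{iv}}{1+a_i}\quad(v\ne z_i).$$
Since $\sum_ia_i\le1$, we have $Z:=\prod_i(1+a_i)\le e$. Then $Q(z)=1/Z\ge P(z)/e$, and $Q(x)=P(x)/Z\ge P(x)/e$ on the sphere about $z$.

**Part (ii).** Let $P'$ be the marginal of $P$ on the first $m$ coordinates. Partition $\mathcal X^m$ into $K_q(m)$ cells, each contained in a ball. Apply (i) to $P'$ conditioned on each cell of positive mass, and mix the results with the cell masses as weights. The mixture is at least $P'/e$ pointwise. Multiplying each component by the uniform distribution on the last $n-m$ coordinates proves the claim. $\square$

### C.2 Proof of Proposition 2.2(i)

This is the Hamming code construction. Let $r=\lfloor\log_2(n+1)\rfloor$, and list the nonzero vectors of $\mathbb F_2^r$ as $v_1,\dots,v_{2^r-1}$. Define
$$\phi(x)=\sum_{i<2^r}\mathbf 1\{x_i\ne0\}\,v_i.$$
A suitable change of one coordinate adds any prescribed nonzero vector to $\phi(x)$. Thus the balls centered on any one fiber of $\phi$ cover $\mathcal X^n$. The smallest fiber has at most $q^n/2^r\le2q^n/n$ points. $\square$

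### C.3 Proof of Proposition 2.4

Subadditivity of entropy gives $c_q(j)\ge\log j$. The set $\{0,1\}^r$ shows that equality holds for $j=2^r$.

Put $g(y)=\Psi_q(1/y)$. On $[2^{-r-1},2^{-r}]$, the graph of $g$ is the lower convex hull of the finitely many points $(1/j,c_q(j))$ with $2^r\le j\le2^{r+1}$. In particular, $\Psi_q(j)\le c_q(j)$.

By Jensen's inequality, $g(y)\ge-\log y$, with equality at both endpoints of each interval. The pieces therefore join continuously. At a junction $y_0$, the left slope is at most $-1/y_0$ and the right slope is at least $-1/y_0$. Thus $g$ is convex on $(0,1]$. It is positive on $(0,1)$ and zero at $1$, so it is strictly decreasing.

Finally, $g$ lies below its chord on each dyadic interval. The largest gap between that chord and $-\log y$ is
$$2\log2-1-\log(2\log2)<0.06.\qquad\square$$
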